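\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ro}{\mathcal{R}_0}
\DeclareMathOperator{\Deg}{Deg}
\DeclareMathOperator{\TCP}{TCP}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{The connected components of the set of R$_0$--tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The R$_0$--tensors of order $m$ and dimension $n$ form an open dense set, and the topological degree is constant on each of its connected components. We study to what extent the degree determines the component. For all $m,n\ge2$, two R$_0$--tensors have the same degree if and only if they lie in one component after being lifted to order $5m+5$ by multiplication with a power of $x_1+\dots+x_n$. This order does not depend on the dimension. Without lifting, the statement fails badly. For fixed $m\geq3$ and $n\to\infty$, the number of components is $m^{(1+o(1))n^{m+1}/(m-1)!}$, whereas the degree takes at most $2m^{n-1}+1$ values.
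\end{abstract}

\section{Introduction}

The R$_0$ property governs the stability of the tensor complementarity problems of Song and Qi \cite{SQ}. Hieu \cite{Hieu} proved that it is equivalent to the local boundedness of the solution map, and to its upper semicontinuity. He also showed that the set $\Ro(m,n)$ of R$_0$--tensors of order $m$ and dimension $n$ is open, dense and semi-algebraic, and asked how thin its complement is. Along a path in $\Ro(m,n)$ no solution escapes to infinity. The connected components of this set therefore tell us which problems can be deformed into each other without loss of stability.

The standard invariant of such deformations is the topological degree. For matrices it goes back to Howe and Stone \cite{HS}; see also \cite[Chapter~6]{CPS} and \cite{Morris}. Gowda \cite{Gowda} extended it to tensors and proved that a nonzero degree guarantees solvability. It is natural to ask whether the degree is the only invariant. For the related spaces of real rational functions of one variable, the answer is positive by a theorem of Brockett \cite{Brockett}; see also Segal \cite{Segal}. We know of no published classification or count of the components of $\Ro(m,n)$ for $m\ge3$.

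We prove two theorems. The first (Theorem~\ref{thm:hopf}) holds for all $m,n\ge2$. It says that two R$_0$--tensors of order $m$ with equal degrees can be joined by a path of R$_0$--tensors after they are lifted to order $5m+5$. When $n$ is large in terms of $m$, order $2m+6$ suffices. Hopf's theorem and polynomial approximation lead one to expect this for some unspecified order. The point is that the order is linear in $m$ and independent of $n$. The result is an algebraic counterpart of the linear bounds for Lipschitz homotopies in \cite{CDMW}, and it yields a converse to Gowda's existence theorem.

The second (Theorem~\ref{thm:count}) shows that lifting is necessary. For fixed $m\ge3$ and $n\to\infty$, the number $c(m,n)$ of components of $\Ro(m,n)$ satisfies
$$\log_m c(m,n)=(1+o(1))\,\frac{n^{m+1}}{(m-1)!}.$$
On the logarithmic scale, this is as large as the general bounds of real algebraic geometry allow.

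Section 2 collects the background. Section 3 proves the classification by the degree. Section 4 establishes an algebraic rigidity estimate, which Section 5 uses to count the components.

\section{Preliminaries}

\subsection{Tensor complementarity problems}

Let $m,n\ge2$, and put $d=m-1$ and $k=n-1$. A real tensor $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$ defines the map $F(x)=\A x^{m-1}$, where $F_i(x)=\sum a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$. For $a\in\R^n$, the problem $\TCP(\A,a)$ asks for $x$ with
$$x\ge0,\qquad F(x)+a\ge0,\qquad \langle x,F(x)+a\rangle=0 .$$
We call $\A$, or $F$, R$_0$ if $x=0$ is the only solution for $a=0$. We call $\A$ a Q--tensor if there is a solution for every $a$. The set $\Ro(m,n)$ is open, dense and semi-algebraic \cite[Section~3]{Hieu}.

The assignment $\A\mapsto F$ is a linear surjection onto the space of $n$-tuples of forms of degree $d$. Hence we may study components in that space. Such a tuple is the same thing as a polynomial map of degree at most $d$ on a given affine hyperplane not containing the origin.

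For an R$_0$--tensor $\A$, the topological degree $\Deg\A=\Deg F$ is the Brouwer degree of $\min\{x,F(x)\}$ at the origin. By homotopy invariance, it is constant on components, and for each $a$ it equals the degree of $\min\{x,F(x)+a\}$ on a large ball. If $\Deg\A\ne0$, then $\A$ is a Q--tensor \cite{Gowda}.

For $M\ge m$, a \emph{lift} of $\A$ to order $M$ is a tensor whose map is $(x_1+\dots+x_n)^{M-m}F(x)$. The factor is positive on $\R^n_+\setminus\{0\}$, so lifting preserves the R$_0$ property and $\Deg$.

\subsection{Semi-algebraic geometry and algebra}

We use the following known facts.

\begin{remark}\label{rem:sa}
(a) A closed semi-algebraic set of codimension at least $2$ does not disconnect a connected open set. Removing one of codimension at least $3$ from a convex open set leaves a simply connected set. Both facts follow from stratification and general position.

(b) A positive semi-algebraic function of $\rho>0$ is at least $\rho^C$ for some $C$ and all small $\rho$ \cite[Section~2.6]{BCR}.

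(c) If $f$ is a polynomial of degree $\delta\ge1$ on $\R^N$, then $\{f\ne0\}$ has at most $6(2\delta)^N$ components \cite[Theorem~2]{Warren}.
\end{remark}

\begin{remark}\label{rem:lef}
Let $t\ge2$. In $\R[y_1,\dots,y_K]/(y_1^t,\dots,y_K^t)$, multiplication by a linear form with no zero coefficient is injective in all degrees less than $K/2$. This is a case of the Lefschetz property \cite{Stanley}.
\end{remark}

\section{Classification by the degree}

A path between two R$_0$--tensors may leave $\Ro(m,n)$ many times, and $\Deg$ may vary widely along it. We first find, in a larger order, a path along which $\Deg$ takes only two values. We then remove the remaining crossings.

\subsection{Reduction to maps without zeros}

Let $\Delta=\{x\ge0:\sum x_i=1\}$. In this section, tensors of order $D+1$ are regarded as polynomial maps $G:\Delta\to\R^n$ of degree at most $D$. Lifting is then an inclusion. We identify the tangent space of $\Delta$ with $\R^k$ by a basis $\epsilon_1,\dots,\epsilon_k$ with $\det(x,\epsilon_1,\dots,\epsilon_k)>0$ on $\Delta$. Thus $\nabla G(p)$ is an $n\times k$ matrix.

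Let $X_D$ be the convex open set of maps $G$ of degree at most $D$ such that $G_i<0$ on $\Delta\cap\{x_i=0\}$ for every $i$. Let $X_D^0$ consist of those having no zero in $\Delta$.

\begin{proposition}\label{prop:red}
{\rm(a)} Every $G\in X^0_D$ is R$_0$. For almost every $a>0$,
\begin{equation}\label{eq:deg}
\Deg G=\sum_{p\in\Delta:\ G(p)\in\R_{>0}a}\sign\det(a,\nabla G(p)),
\end{equation}
and $|\Deg G|\le D^k$.

{\rm(b)} Every R$_0$ map $F$ of degree at most $m-1$ is joined to an element of $X_m^0$ by a path of R$_0$ maps of degree at most $m$. In particular, $|\Deg F|\le m^{k}$.
\end{proposition}

\begin{proof}
(a) If $x\in\Delta$ and $G(x)\ge0$, then $x>0$, and complementarity would force $G(x)=0$. So $G$ is R$_0$. Extend $G$ homogeneously and let $a>0$ be a regular value. In the same way, the solutions for the vector $-a$ are the points $x>0$ with $G(x)=a$, and near them $\min\{x,G-a\}=G-a$. By Euler's identity, the signs of the Jacobians are those in \eqref{eq:deg}. The points $p$ are nondegenerate zeros of $k$ polynomials of degree at most $D$, so B\'ezout's theorem gives the bound.

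(b) By compactness, there is $\varepsilon>0$ such that no $x\in\Delta$ satisfies both $F(x)\ge0$ and $\langle x,F(x)\rangle\le n\varepsilon$. Follow the path $(1+tx_i)F_i$, and then the path $(x_i+1-t)F_i-t\varepsilon$, where $0\le t\le1$. The first path consists of R$_0$ maps. On the second, a solution $x\in\Delta$ at a time $t>0$ would satisfy $F_i(x)>0$ and $x_iF_i(x)\le\varepsilon$ for all $i$, which is impossible. The end point $(x_iF_i-\varepsilon)_i$ lies in $X_m^0$.
\end{proof}

\subsection{Walls}

Let $D\ge2$. A zero $p\in\Delta$ of $G\in X_D$ lies in the relative interior of $\Delta$. It is \emph{simple} if $\nabla G(p)$ has rank $k$. A \emph{wall point} is a map with exactly one zero, this zero being simple.

\begin{lemma}\label{lem:local}
Suppose the zeros $p_1,\dots,p_r$ of $G\in X_D$ are all simple. Near $G$ there are smooth functions $t_1,\dots,t_r$ such that $X_D^0=\{t_1\cdots t_r\ne0\}$ and
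$$\Deg=\mathrm{const}+\#\{j:t_j>0\}.$$
The derivative of $t_j$ at $G$ in a direction $V$ is $\det(V(p_j),\nabla G(p_j))$.
\end{lemma}

\begin{proof}
Take a regular value $a>0$ as above, with $\det(a,\nabla G(p_j))\ne0$ for all $j$. For $G'$ near $G$, the equation $G'(x)=\tau a$ has a unique solution $(x,\tau_j)$ near $(p_j,0)$. Put $t_j=\tau_j\det(a,\nabla G(p_j))$. This solution contributes to \eqref{eq:deg} exactly when $\tau_j>0$. The other terms of \eqref{eq:deg} do not change near $G$.
\end{proof}

Thus the wall points form a hypersurface with an \emph{upper} and a \emph{lower} side, on which $\Deg$ differs by one. The component of $X_D^0$ on each side is locally constant along this hypersurface.

The values of $G$ at three distinct points are independent linear functions of $G$, and so are its value and derivative at one point. Hence the maps with at least $j$ zeros have codimension at least $j(n-k)=j$, for $j=2,3$. The maps with a nonsimple zero have codimension at least $n+2-k=3$.

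A piecewise smooth path $G_s$ in $X_D$ with end points in $X_D^0$ is \emph{regular} if $(s,x)\mapsto G_s(x)$ has finitely many zeros, these occur at distinct times at which the path is smooth, and $\det(\partial_sG_s,\nabla G_s)\ne0$ at each of them. At such a zero, $\Deg$ changes by the sign of this determinant. By general position, every path with end points in $X_D^0$ can be approximated by regular paths.

\begin{lemma}\label{lem:band}
Let $G,G'\in X_D^0$ with $\Deg G=\Deg G'=t$. Suppose that they are joined by a regular path on which $\Deg\ge t$, and by another on which $\Deg\le t$. Then they are joined by a regular path on which $\Deg\in\{t,t+1\}$.
\end{lemma}

\begin{proof}
The maps with at most two zeros, all simple, form an open set $X'\subset X_D$. It is simply connected by Remark~\ref{rem:sa}(a). Let $U$ be the set of points of $X'$ near which $\Deg\ge t$ wherever it is defined. Define $V$ in the same way by $\Deg\le t+1$. By Lemma~\ref{lem:local}, $\Deg$ varies by at most $2$ near each point of $X'$. Hence the open sets $U$ and $V$ cover $X'$.

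Since $H_1(X')=0$, the Mayer--Vietoris map $H_0(U\cap V)\to H_0(U)\oplus H_0(V)$ is injective. The maps $G$ and $G'$ are connected in $U$ and in $V$, so they are connected in $U\cap V$.
\end{proof}

\begin{lemma}\label{lem:bubble}
Let $\mathcal C$ be a component of $X_D^0$. The lower sides of all wall points whose upper side is $\mathcal C$ lie in a single component of $X^0_{D+2}$.
\end{lemma}

\begin{proof}
Consider the triples $(G,p,T)$ in which $G\in\mathcal C$, $p$ is interior to $\Delta$, and $T$ is a map of degree at most $D$ with $T(p)=0$ and $\det(G(p),\nabla T(p))>0$. They form a path-connected set, because $GL_k^+(\R)$ is connected. Write $r=\|x-p\|$ and
$$H=r^2G+\alpha T,\qquad\alpha>0 .$$

We claim that $H$ is a wall point of $X_{D+2}$ for all small $\alpha$, uniformly on compact sets of triples. It lies in $X_{D+2}$ and has a simple zero at $p$. Suppose $H(x)=0$ with $x\neq p$. Since $G$ has no zero and $T(x)=O(r)$, we get $r=O(\alpha)$. Now project along $G(p)$. The projection of $G(x)$ is $O(r)$, while that of $T(x)$ has norm at least a positive multiple of $r$. So $\alpha=O(r^2)=O(\alpha^2)$, a contradiction. By the claim, the component $\mathcal C^-$ of $X^0_{D+2}$ on the lower side of $H$ does not depend on the triple.

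Let $G_0$ be a wall point with zero $p$ and upper side $\mathcal C$. Choose $w\in\R^n$ with $\det(w,\nabla G_0(p))>0$. For small $\varepsilon>0$, we have $G_0+sw\in\mathcal C$ whenever $0<s\le\varepsilon$. The triple $(G_0+\varepsilon w,p,G_0)$ gives
$$H=(r^2+\alpha)\Big(G_0+\frac{\varepsilon r^2}{r^2+\alpha}\,w\Big).$$
This is a wall point for every $\alpha>0$, and it remains one when $\varepsilon$ decreases to $0$. So $H$ is joined through wall points to $(r^2+1)G_0$, and then to $G_0$. Therefore the lower side of $G_0$ lies in $\mathcal C^-$.
\end{proof}

\subsection{The classification theorem}

The two paths required in Lemma~\ref{lem:band} are obtained by storing a large amount of degree near one point of $\Delta$.

\begin{lemma}\label{lem:updown}
Let $e$ be a positive integer with $(2e-1)^k\ge4km^k$. Let $G,G'\in X_m^0$ with $\Deg G=\Deg G'=t$. Then $G$ and $G'$ are joined in $X_{m+2e}$ by a regular path on which $\Deg\ge t$, and by one on which $\Deg\le t$.
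\end{lemma}

\begin{proof}
Define $f:\R^k\to\R^k$ by $f_i(\xi)=\prod_{j=1}^{2e-1}(\xi_i-j)$. Its zero set is $Z=\{1,\dots,2e-1\}^k$. The sign of its Jacobian on $Z$ depends only on the parity of $\sum\xi_i$. The values of $\sum\xi_i$ on $Z$ can be split into at most $2k$ sets, each consisting of at most $e$ integers of equal parity. For one of these sets, say $\Lambda$, the set $Z'=\{\xi\in Z:\sum\xi_i\in\Lambda\}$ has $Q\ge 2m^k$ elements. Put
$$g_\tau(\xi)=\prod_{j\in\Lambda}\Big(\sum_i\xi_i-j\Big)^2+\kappa\Big(\sum_i\xi_i^{2e}+l(\xi)\Big)-\tau,\qquad|\tau|\le\tfrac12 .$$
We choose the linear form $l$ so that the middle term is injective on $Z$. We choose $\kappa>0$ so small that this term exceeds $-1/4$ everywhere and is less than $1/4$ on $Z$. Then $g_{-1/2}>0$. As $\tau$ increases to $1/2$, the function $g_\tau$ vanishes at the points of $Z'$, one at a time, and at no other point of $Z$.

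Fix an interior point $p$ of $\Delta$. Take a regular path $G_s$ from $G$ to $G'$ in $X_m$ with $G_s(p)\neq0$ for all $s$; this is possible since $n\ge2$. Take a piecewise smooth family of $n\times k$ matrices $J_s$ with $\det(G_s(p),J_s)\ne0$. Consider
$$H(x)=g_\tau(\xi)\,G_s(x)+\omega J_sf(\xi),\qquad\xi=(x-p)/\varepsilon .$$
We start with $\omega=0$, $\tau=-1/2$ and $G_s=G$, and move in five stages: raise $\omega$ to $1$; raise $\tau$ to $1/2$; traverse $G_s$; lower $\tau$ to $-1/2$; lower $\omega$ to $0$. The end points are positive multiples of $G$ and $G'$, so they are joined to $G$ and $G'$ in $X^0_{m+2e}$.

We locate the zeros for small $\varepsilon$. Choose $r_0>0$ so that no $G_s$ vanishes on $\|x-p\|\le r_0$. For large $\|\xi\|$, we have $g_\tau>0$ and $f/g_\tau=O(1/\|\xi\|)$. Hence there is $R$, independent of $\varepsilon$, such that $H$ has no zero with $R\varepsilon\le\|x-p\|\le r_0$. As $\varepsilon\to0$,
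$$H/g_\tau\to G_s\ \text{ on }\|x-p\|\ge r_0,\qquad H\to g_\tau(\xi)G_s(p)+\omega J_sf(\xi)\ \text{ on }\|\xi\|\le R .$$
Both limits hold in $C^1$ with respect to the parameters and to $x$ or $\xi$, respectively. So for small $\varepsilon$ we obtain a regular path in $X_{m+2e}$. It has $Q$ zeros of one sign in the second stage and $Q$ zeros of the opposite sign in the fourth. Its zeros in the third stage correspond to those of $G_s$, with the same order and signs. It has no other zeros.

The sign in the second stage is determined by the sign of $\det(G_s(p),J_s)$, which we may choose. In the third stage the degree therefore runs through the values $\Deg G_s+Q$, or through the values $\Deg G_s-Q$. Since $|\Deg G_s-t|\le2m^k\le Q$, the two choices give the two paths.
\end{proof}

\begin{theorem}\label{thm:hopf}
Let $m,n\ge2$, and let $M$ be an integer with
\begin{equation}\label{eq:M}
M\ge\big(1+(4n-4)^{1/(n-1)}\big)m+5 .
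\end{equation}
For $\A,\B\in\Ro(m,n)$, the following statements are equivalent:
\begin{description}
\item[\rm(a)] $\Deg\A=\Deg\B$;
\item[\rm(b)] the lifts of $\A$ and $\B$ to order $M$ lie in the same component of $\Ro(M,n)$.
\end{description}
Condition \eqref{eq:M} holds for $M=5m+5$ and every $n\ge2$. It holds for $M=2m+6$ when $n$ is large in terms of $m$.
\end{theorem}

\begin{proof}
Statement (b) implies (a) by the invariance of $\Deg$. Assume (a). By Proposition~\ref{prop:red}, we may replace $\A,\B$ by maps $G,G'\in X_m^0$ with a common value $t$ of $\Deg$. Let $2e-1$ be the least odd integer not smaller than $(4k)^{1/k}m$, and put $D=m+2e$.

By Lemmas~\ref{lem:updown} and~\ref{lem:band}, there is a regular path from $G$ to $G'$ in $X_D$ on which $\Deg$ alternates between $t$ and $t+1$. By Lemma~\ref{lem:bubble}, any two successive components of degree $t$ on this path lie in one component of $X^0_{D+2}$. Hence $G$ and $G'$ are joined by R$_0$--tensors of order $D+3$.

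Since $D+3<(1+(4k)^{1/k})m+6$, we have $D+3\le M$, and we lift the path to order $M$. The last two assertions follow from $(4k)^{1/k}\le4$ and $(4k)^{1/k}\to1$.
\end{proof}

\begin{corollary}
Let $\A\in\Ro(m,n)$ with $m,n\ge2$, and let $\mathcal C$ be the component of $\Ro(5m+5,n)$ containing its lifts. Then $\Deg\A\ne0$ if and only if every tensor in $\mathcal C$ is a Q--tensor. Moreover, $\Deg \A=1$ if and only if $\mathcal C$ contains the tensor whose entries all equal $1$.
\end{corollary}

\begin{proof}
The tensor with all entries $-1$ is R$_0$ and has no solution for $a<0$. So it has degree $0$ and is not a Q--tensor. The tensor with all entries $1$ is R$_0$ and has only the solution $0$ for $a>0$, so it has degree $1$. Each lifts to the tensor of the same kind. Now apply Theorem~\ref{thm:hopf} and Gowda's existence theorem.
\end{proof}

\begin{remark}
These two tensors show that $\Ro(m,n)$ is disconnected. Its complement, whose dimension was bounded between $(n-1)^m$ and $n^m-1$ in \cite{Hieu}, therefore has dimension $n^m-1$.
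\end{remark}

\section{A rigidity estimate}

From now on $m\ge3$ is fixed, so $d\ge2$. The letter $C$ denotes constants that depend only on $m$ and may change from line to line. The estimate of this section will show that a certain tensor is held in place by nearby parts of the complement of $\Ro(m,n)$.

Put $P(t)=\prod_{j=1}^d(1-t/j)$. Let $\lambda$ be the polynomial of degree at most $d$ with $\lambda(0)=0$ and $\lambda(j)=1/P'(j)$ for $j=1,\dots,d$.

\begin{lemma}\label{lem:lambda}
Let $\deg g\le d-j$, and let $f\ne0$ be a polynomial of degree at most $d$ that agrees with $\lambda g$ on $\{0,\dots,d\}$. Then $\deg f\ge j$. In particular, $\deg\lambda=d$.
\end{lemma}

\begin{proof}
Otherwise $\deg fg<d$, so the divided difference of $fg$ at $0,\dots,d$ vanishes. Since $f(0)=0$, this gives $0=\sum_{t=1}^df(t)g(t)/(tP'(t))=\sum_{t=1}^df(t)^2/t$. Then $f=0$, a contradiction.
\end{proof}

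Let $S$ be a finite index set, and let $T\subset S$ with $|T|=8d$. Put $\eta_d=\frac1d\sum_{j=1}^d\frac1j$. Real numbers $a_i,b_i$, $i\in S$, are \emph{$\rho$-admissible} if
\begin{itemize}
\item $\rho\le|a_i|,|b_i|\le2$ for all $i$, and $a_i=1$ for $i\in T$;
\item the ratios $b_i/a_i$ are at distance at least $\rho$ from each other, from $1$, and from $\eta_d$.
\end{itemize}
For $y\in\R^S$ define
$$L_0=1+\sum_{i\in S}b_iy_i,\qquad L_r=\sum_{i\notin T}a_iy_i+r\Big(1+\sum_{i\in T}y_i\Big)\quad(1\le r\le d),\qquad h=L_1\cdots L_d .$$
Then $h(0)=d!$, and
\begin{equation}\label{eq:omega}
\omega_i:=\partial_ih(0)-d\,b_i\,h(0)\ne0\qquad(i\in S).
\end{equation}
Indeed, $\omega_i/(d\cdot d!)$ equals $a_i\eta_d-b_i$ for $i\notin T$ and $1-b_i$ for $i\in T$.

Let $v=(v_0,(v_i)_{i\in S})$ be a tuple of polynomials of degree at most $d$, and let $\|v\|$ be the largest absolute value of a coefficient. We call $v$ \emph{normalized} if $v(0)=0$ and $\nabla v_0(0)=0$. Put
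\begin{equation}\label{eq:psi}
u_i=\lambda(y_i)v_i,\qquad\psi_0=-\sum_ib_iu_i,\qquad\psi_r=(-1)^{r-1}\Big(v_0-\sum_iu_i\,\partial_ih\Big)\quad(1\le r\le d).
\end{equation}
These polynomials have degree at most $3d$.

\begin{proposition}\label{prop:rigid}
Let $|S|=16d$, let $\rho>0$ be small, and let $a_i,b_i$ be $\rho$-admissible. For every normalized $v$ and all polynomials $W_0,\dots,W_d$ of degree at most $3d$,
$$\|v\|\le\rho^{-C}\max_{0\le r\le d}\ \max_{y\in\{0,\dots,d\}^S}|\psi_r(y)-L_r(y)W_r(y)| .$$
\end{proposition}

\begin{proof}
Every function on the grid $\{0,\dots,d\}^S$ is represented by a unique polynomial of degree at most $d$ in each variable. Degrees and homogeneous parts refer to this representative. Leading parts multiply as in the graded algebra $A=\R[y]/(y_i^m:i\in S)$.

Let $\beta_r=\sum_i\beta_{ri}y_i$ be the linear part of $L_r$. All $\beta_{ri}$ are nonzero, and the columns $(\beta_{ri})_{0\le r\le d}$ are pairwise nonproportional. By Remark~\ref{rem:lef}, if $W\ne0$ and $\deg W\le3d$, then
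\begin{equation}\label{eq:lead}
\deg(L_rW)=\deg W+1,\ \text{ and the leading part of $L_rW$ lies in }\beta_rA .
\end{equation}

It suffices to prove that the linear map $(v,W_0,\dots,W_d)\mapsto(\psi_r-L_rW_r)_r$ is injective for all admissible data, with the $W_r$ regarded as functions on the grid. Indeed, the minimum of its least singular value over the compact set of $\rho$-admissible data is then a positive semi-algebraic function of $\rho$, and Remark~\ref{rem:sa}(b) applies.

So suppose that $\psi_r=L_rW_r$ on the grid for all $r$. Let $e=\max_i\deg u_i\le2d$, and let $U_i$ be the part of degree $e$ of $u_i$. Expand $v_i$ in monomials of the variables other than $y_i$ and apply Lemma~\ref{lem:lambda} to the coefficients. This shows that $U_i=y_i^tQ_i$, where $t=\lceil e/2\rceil$ and $Q_i$ is a form of degree $e-t$.

\emph{Step 1. If $e\ge2$, there are forms $V_r$ of degree $e-1$ such that}
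\begin{equation}\label{eq:top}
\sum_i\beta_{ri}U_i=\beta_rV_r\quad\text{in }A\qquad(0\le r\le d).
\end{equation}
For $r=0$ this follows from \eqref{eq:lead}. For $r\ge1$ write $\beta_r=\sigma+r\tau$, where $\tau=\sum_{i\in T}y_i$. The function $v_0-(h/L_r)\sum_i\beta_{ri}u_i$ is $L_r$ times a function of degree at most $3d$. Its part of degree $d-1+e>d$ shows that $\tau^{d-1}\sum_i\beta_{ri}U_i\in\beta_rA$.

It remains to cancel $\tau$. Suppose $\tau X=\beta_rY$ for forms $X,Y$ of degree at most $3d$. Then $\sigma Y\in\tau A$. The forms $\sigma$ and $\tau$ involve disjoint sets of $8d$ variables. By Remark~\ref{rem:lef}, in these degrees $\sigma$ acts injectively on $A/\tau A$, and $\tau$ acts injectively on $A$. Hence $Y=\tau Y'$ and $X=\beta_rY'$. This proves \eqref{eq:top}.

\emph{Step 2. We have $e\le2$.} Suppose $e\ge3$, so that $2\le t\le d$. Reduce \eqref{eq:top} modulo all $y_i^t$. Remark~\ref{rem:lef} gives $V_r=\sum_iy_i^tV_{ri}$ for some forms $V_{ri}$. Thus $\sum_iy_i^t(\beta_{ri}Q_i-\beta_rV_{ri})=0$ in $A$. The only monomials that can occur in two summands are the $y_i^ty_j^t$. Therefore, as polynomials,
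\begin{equation}\label{eq:kappa}
\beta_{ri}Q_i-\beta_rV_{ri}\equiv\sum_{j\ne i}\kappa^r_{ij}y_j^t\pmod{y_i^{m-t}},\qquad\kappa_{ij}^r=-\kappa_{ji}^r .
\end{equation}

Fix $i$ and $r\ne s$, and put $c_j=\kappa^r_{ij}/\beta_{ri}-\kappa^s_{ij}/\beta_{si}$. By \eqref{eq:kappa}, the form $\sum_{j\neq i}c_jy_j^t$ vanishes on the subspace $E=\{y_i=\beta_r=\beta_s=0\}$. Given $j\ne i$, choose two disjoint pairs of indices, avoiding $i$ and $j$, on each of which $\beta_r,\beta_s$ are independent. If $0\in\{r,s\}$, any pair in $T$ will do. Otherwise take one index in $T$ and one outside. We obtain $z,z'\in E$ with $z_j=z_j'=1$ whose supports meet only in $j$. Differentiating the form at $z$ in the direction $z'$ gives $c_j=0$.

So $\kappa^r_{ij}=\beta_{ri}\kappa_{ij}$ with $\kappa_{ij}$ independent of $r$, and $\beta_{ri}\kappa_{ij}+\beta_{rj}\kappa_{ji}=0$ for all $r$. The columns are nonproportional, so all $\kappa_{ij}$ vanish.

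Now take $i$ with $U_i\ne0$ and expand $Q_i$ in powers of $y_i$. By \eqref{eq:kappa}, its lowest nonzero coefficient is divisible by each of the $d+1$ pairwise nonproportional forms $\beta_r|_{y_i=0}$. This is impossible, since $\deg Q_i\le t\le d$.

\emph{Step 3. We have $v=0$.} If $e=2$, then \eqref{eq:top} is an identity of polynomials. Write $Q_i=\sum_jq_{ij}y_j$. The coefficients of $y_i^2$ give $V_r=\sum_iq_{ii}y_i$ for every $r$. The coefficients of $y_iy_j$ then give
$$\beta_{ri}(q_{ij}-q_{jj})+\beta_{rj}(q_{ji}-q_{ii})=0\qquad(0\le r\le d),$$
so $q_{ij}=q_{jj}$. Also, $u_i$ vanishes when $y_i=0$. In all cases, therefore, $u_i=y_i(V+c_i)$ for one linear form $V$ and constants $c_i$.

By the relation for $r=0$, the linear form $\sum b_ic_iy_i-V$ is a multiple of $L_0$. By \eqref{eq:lead} the multiplier is constant, and evaluation at $0$ shows that it vanishes. Thus $V=\sum b_ic_iy_i$. The polynomial
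$$g=V\Big(\sum_iy_i\partial_ih-d\,h\Big)+\sum_ic_iy_i\partial_ih$$
has degree at most $d$, and $\sum u_i\partial_ih=g+d\,Vh$ on the grid. By the relations for $r\ge1$ and \eqref{eq:lead}, the polynomial $v_0-g$ is divisible by $L_1,\dots,L_d$. So it is a constant multiple of $h$, and it is zero because it vanishes at $0$.

Now $0=\partial_iv_0(0)=c_i\omega_i$. By \eqref{eq:omega}, all $c_i$ vanish, and so do $v_0$ and all $u_i$. Then $v_i$ vanishes at the grid points with $y_i\ne0$, so it is a constant multiple of $P(y_i)$. Since $v_i(0)=0$, we get $v=0$. Finally, $W_r=0$ by \eqref{eq:lead}.
\end{proof}

\section{The number of components}

We construct a map $F^*$ such that the components of $\Ro(m,n)$ near $F^*$ cannot leave a small neighborhood of it, up to rescaling. We then count components in this neighborhood. Throughout, $n$ is large. The construction involves an integer $\ell\ge4$, chosen later in terms of $m$. The constants $C$ do not depend on $\ell$.

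\subsection{The construction}

Put $q=\lfloor n^{1/3}\rfloor$ and $\eta=q^{-\ell}$. Let $\gamma_0=-1$ and $\gamma_j=1+q^{-j}$ for $1\le j\le\ell$. In $\{1,\dots,k\}$ choose disjoint sets $T$, $I_0,\dots,I_\ell$, $J_0,\dots,J_\ell$, with $|T|=8d$ and $|I_j|=|J_j|=\lceil n^{3/4}\rceil$. We call the $I_j$ and $J_j$ \emph{blocks}. The remaining $n-o(n)$ indices are \emph{free}. Set
$$a_i=1\ \ (i\in T),\qquad b_i=\gamma_j\ \ (i\in I_j),\qquad a_i=\gamma_j\ \ (i\in J_j),\qquad b_i=1/q\ \ (i\text{ free}).$$
For each $i$, one of $a_i,b_i$ is still unspecified. We choose these numbers successively in $[1,2]\cap q^{-4}\Z$ so that the data are $n^{-2}$-admissible. This is possible because there are more than $n+2$ candidates, and their ratios are more than $2n^{-2}$ apart.

Define $L_r,h,\psi_r$ as in Section 4, with index set $\{1,\dots,k\}$. The $L_r$ take values in $\eta\Z$ on the grid $\Gamma=\{0,\dots,d\}^k$.

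Number the coordinates of $\R^n$ from $0$ to $k$, and parametrize an affine hyperplane by $x=(L_0(y),y)$. We identify tuples of forms of degree $d$ with their restrictions to this hyperplane, and put
$$F^*=\big(h(y),P(y_1),\dots,P(y_k)\big).$$

Let $p\in\Gamma$ and $\|v\|\le n^{-C}$. By the contraction principle in the maximum norm, the system
$$P(y_i)+v_i(y)=0\ \ (p_i\ne0),\qquad y_i=0\ \ (p_i=0)$$
has a unique solution $y(p,v)$ near $p$. It is continuous in $v$ and satisfies $y_i(p,v)=p_i-u_i(p)+O(n^C\|v\|^2)$. At this point, $F^*+v$ satisfies the complementarity conditions with indices $1,\dots,k$. Put
$$\varphi_{p,0}(v)=L_0(y(p,v)),\qquad\varphi_{p,r}(v)=(-1)^{r-1}(h+v_0)(y(p,v))\quad(1\le r\le d).$$
By \eqref{eq:psi},
\begin{equation}\label{eq:lin}
\varphi_{p,r}(v)=\varphi_{p,r}(0)+\psi_r(p)+O(n^C\|v\|^2).
\end{equation}

Call $(p,r)$ \emph{feasible} if $r=0$ and $h(p)\ge1$, or if $r\ge1$ and $L_0(p)\ge1$. For a feasible pair, the equation $\varphi_{p,r}(v)=0$ supplies the complementarity condition with index $0$. Hence
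\begin{equation}\label{eq:wall}
\text{if $F^*+v$ is R$_0$, then $\varphi_{p,r}(v)\ne0$ for all feasible $(p,r)$.}
\end{equation}

A \emph{test pair} is a feasible pair with $L_r(p)=\pm\eta$. For a test pair, $\varphi_{p,r}(0)$ has the sign of $L_r(p)$ and absolute value at most $C\eta$. For $r\ge1$ this follows from $L_s=L_r+(s-r)(1+\sum_{i\in T}y_i)$.

\begin{remark}\label{rem:complete}
The blocks let us adjust the value of $L_r$. Let $S\supset T$ have $16d$ elements. Let $y\in\Gamma$ vanish at all block indices outside $S$, and suppose $L_r(y)\le n^{0.7}$. For $z\in\Z_+^{\ell+1}$, a \emph{$z$-completion} of $y$ is obtained by setting $z_j$ coordinates equal to $1$ in $I_j\setminus S$ (if $r=0$) or in $J_j\setminus S$ (if $r\ge1$), for each $j$. At a $z$-completion, $L_r$ takes the value $L_r(y)+\sum_j\gamma_jz_j$.

Given $\zeta\in[q^2,2q^2]^\ell$ and $\omega\in\{0,\pm\eta\}$, we can make this value equal to $\omega$ with $z_j\in[q^2,2q^2]$ and $|z_j-\zeta_j|\le q$ for $j\ge1$. To do so, choose the residues of $z_\ell,\dots,z_1$ modulo $q$ successively so that $L_r(y)+\sum_{j\ge1}\gamma_jz_j-\omega$ is an integer. Take this integer as $z_0$; it is positive and $o(n^{3/4})$.

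Every such completion $p$ makes $(p,r)$ feasible. Indeed, the added coordinates contribute at least $q^2$ to $\sum_{i\notin T}a_ip_i$ if $r=0$, and to $L_0(p)$ if $r\ge1$. The negative terms in these sums come from $S$ and are bounded.
\end{remark}

\subsection{Trapped components}

\begin{lemma}\label{lem:trap}
There is $C_1$, depending only on $m$, with the following property. If $v$ is normalized, $\|v\|\le n^{-C_1}$, and $\varphi_{p,r}(v)L_r(p)>0$ for all test pairs, then $\|v\|\le n^{C_1}(\eta+\|v\|^2)$.
\end{lemma}

\begin{proof}
Put $\varepsilon=n^C(\eta+\|v\|^2)$. By \eqref{eq:lin}, at test pairs we have $\psi_r(p)\ge-\varepsilon$ if $L_r(p)=\eta$, and $\psi_r(p)\le\varepsilon$ if $L_r(p)=-\eta$. Also $|\psi_r|\le1$ on $\Gamma$.

Fix $r$ and a set $S\supset T$ of size $16d$. For $y\in\Gamma$ supported in $S$, let $\Psi(y,z)$ be the average of $\psi_r$ over all $z$-completions of $y$. This is the symmetrization of Minsky and Papert \cite{MP}. The average of a product of $s$ distinct coordinates from the $j$-th block outside $S$ is proportional to $\binom{z_j}{s}$. So $\Psi$ is a polynomial of degree at most $3d$ in $(y,z)$, and $\Psi(y,0)=\psi_r(y)$. Interpolation on $\{0,\dots,3d\}^{\ell+1}$ shows that $|\partial\Psi/\partial z_0|\le n^C$ on $[0,n]^{\ell+1}$.

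Fix $y$, and for $\zeta\in\R^\ell$ put
$$\Phi(\zeta)=\Psi\Big(y,\ L_r(y)+\sum_{j\ge1}\gamma_j\zeta_j,\ \zeta\Big).$$
Let $\mu$ be the maximum of $|\Phi|$ on the cube $[q^2,2q^2]^\ell$, and let $\varepsilon'=\varepsilon+n^C\eta$. By Remark~\ref{rem:complete}, each point of the cube is within $q$, in every coordinate, of a point of the cube where $\Phi\ge-\varepsilon'$ and of one where $\Phi\le\varepsilon'$. Markov's inequality bounds each partial derivative of $\Phi$ on the cube by $18d^2q^{-2}\mu$. Hence $\mu\le\varepsilon'+18d^2\ell\mu/q$, and $\mu\le2\varepsilon'$. Extrapolation along the diagonal gives $|\Phi(0)|\le C\varepsilon'$.

Write $\Psi(y,z_0,0)=\psi_r(y)-z_0\Xi(y,z_0)$, and put $W_r(y)=\Xi(y,L_r(y))$. Then $\Phi(0)=\psi_r(y)-L_r(y)W_r(y)$. Since $\lambda(0)=0$, the restriction of $\psi_r$ to $\R^S$ is the polynomial \eqref{eq:psi} formed from the restrictions of $v_0$ and $v_i$, $i\in S$. Proposition~\ref{prop:rigid} with $\rho=n^{-2}$ bounds the coefficients of these restrictions by $n^C\varepsilon'$. Every coefficient of $v$ occurs for some $S$.
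\end{proof}

Now fix $\rho_0=n^{-C_2}$, where $C_2>C_1+1$ is a sufficiently large constant depending only on $m$. Then fix $\ell$ so that $\eta\le\rho_0^2$. By Lemma~\ref{lem:trap}, no normalized $v$ with $\|v\|=\rho_0$ satisfies $\varphi_{p,r}(v)L_r(p)>0$ for all test pairs.

\begin{proposition}\label{prop:trap}
Let $v,v'$ be normalized and sufficiently close to $0$. If $F^*+v$ and $F^*+v'$ lie in the same component of $\Ro(m,n)$, then $\varphi_{p,r}(v)$ and $\varphi_{p,r}(v')$ have the same sign for every feasible pair.
\end{proposition}

\begin{proof}
Let $x^0=(1,0,\dots,0)$. To a map $F$ associate the numbers $F_i(x^0)$ for $0\le i\le k$, and $\partial F_0/\partial x_j(x^0)$ for $1\le j\le k$. For $F^*$ they are $d!,1,\dots,1$ and $\omega_1,\dots,\omega_k$, all nonzero. A tuple $w$ is normalized exactly when $F^*+w$ has the same numbers as $F^*$.

Let $\mathcal N$ be the open set of maps whose numbers have the same signs as those of $F^*$. Each $F\in\mathcal N$ has a unique representation
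$$F_i(x)=s_i\,(F^*+w)_i(t_0x_0,\dots,t_kx_k),\qquad s_i,t_j>0,\quad t_0=1,$$
with $w$ normalized. The data $s,t,w$ are continuous in $F$, and $s_i$ and $s_0t_j$ are linear in $F$. Moreover, $F$ is R$_0$ if and only if $F^*+w$ is.

We claim that if maps $F\in\mathcal N$ with $\|w\|\le\rho_0$ converge to an R$_0$ map $G$, then $G\in\mathcal N$. We pass to subsequences freely, and assume that $w$ converges.

The point $p=(1,\dots,1)$ satisfies $L_0(p)\ge1$ and $h(p)\ge1$. So $y=y(p,w)$ gives a vector $z=(L_0(y),y)$ whose coordinates stay bounded and bounded away from $0$. At $z$, the components $1,\dots,k$ of $F^*+w$ vanish, and the component $0$ is positive. Let $\bar z=(z_j/t_j)_j$, and let $x$ be a limit of $\bar z/\|\bar z\|$. Then $G_i(x)=0$ for $i\ge1$, and $G_0(x)\ge0$. Since $G$ is R$_0$, we have $x_0>0$ and $G_0(x)>0$. The first inequality shows that $\bar z$ is bounded, so the $t_j$ stay away from $0$. The second shows that $s_0$ stays away from $0$. Hence $s_0$ and all $t_j$ have finite positive limits.

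Suppose $s_i\to0$ for some $i\ge1$, so that $G_i=0$. By Remark~\ref{rem:complete}, there is a feasible pair $(p,0)$ with $p_i=1$ and $L_0(p)=0$. Add a constant $\theta$ to the component $i$ of the limit of $w$. By \eqref{eq:lin}, the value of $\varphi_{p,0}$ becomes $-b_i\lambda(1)\theta+O(n^C(\rho_0+\theta^2))$. As $C_2$ is large, this vanishes for some $|\theta|\le\rho_0^{1/2}$. The resulting nonzero point, after rescaling, solves the complementarity problem for $G$, because $G_i=0$. This contradiction proves the claim.

Now follow a path of R$_0$ maps from $F^*+v$ to $F^*+v'$. As long as it stays in $\mathcal N$ with $\|w\|\le\rho_0$, the signs of $\varphi_{p,r}(w)$ for feasible pairs are constant by \eqref{eq:wall}. For test pairs they are the signs of $L_r(p)$, since $v$ is close to $0$. So $\|w\|$ cannot reach $\rho_0$. By the claim, the path cannot leave $\mathcal N$ either. Thus the signs are constant along the whole path.
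\end{proof}

\subsection{Counting sign patterns}

Let $K$ be a set of $n-o(n)$ indices, and put $Y=\{0,\dots,d\}^K$. Let $\nu:Y\to\R^{N'}$ have as coordinates the functions
$$1,\qquad y_i,\qquad\lambda(y_i)\prod_{j\in\alpha}y_j\qquad(i\in K,\ \alpha\subset K\setminus\{i\},\ |\alpha|=d).$$
Thus $N'=(1+o(1))n^m/d!$. The next lemma is akin to the count of polynomial threshold functions by Baldi and Vershynin \cite{BV}.

\begin{lemma}\label{lem:floor}
Let $\theta$ range over the points of $[0,1]^{N'}$ with $\langle\theta,\nu(y)\rangle\notin\Z$ for all $y\in Y$. Then the functions $y\mapsto\lfloor\langle\theta,\nu(y)\rangle\rfloor$ number at least $(n^{-C}|Y|)^{N'}$.
\end{lemma}

\begin{proof}
Let $\mathbb E$ denote the average over $Y$. We first show that $g=\langle w,\nu\rangle$ satisfies
\begin{equation}\label{eq:gram}
\mathbb Eg^2\ge n^{-C}\|w\|_\infty^2 .
\end{equation}
Apply to $g$ the $d$-th difference in $y_i$ and the first differences in $y_j$ for $j\in\alpha$. Since $\deg\lambda=d\ge2$, the result is a fixed nonzero multiple of the coefficient $w_{i\alpha}$, whatever the other coordinates are. So $|w_{i\alpha}|\le C\,\mathbb E|g|$. After these terms are subtracted, first differences bound the linear coefficients by $n^C\mathbb E|g|$, and the bound for the constant follows. This proves \eqref{eq:gram}.

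Choose $\theta$ uniformly at random. The fractional parts of the numbers $\langle\theta,\nu(y)\rangle$ are uniform and pairwise independent. Indeed, if $y_i\ne y_i'$, then $(\theta_0,\theta_i)\mapsto(\theta_0+\theta_iy_i,\theta_0+\theta_iy_i')$ is a surjective endomorphism of $(\R/\Z)^2$.

Let $Y^+$ and $Y^-$ be the sets where the fractional part is less than $\delta$ and greater than $1-\delta$, respectively. Let $f$ be a product of two coordinates of $\nu$; this includes $1$ and the coordinates themselves. The sum $(\delta|Y|)^{-1}\sum_{Y^\pm}f$ has mean $\mathbb Ef$ and variance at most $C/(\delta|Y|)$. Given $\varepsilon=n^{-C'}$, we can therefore take $\delta=n^{C''}/|Y|$ so that, with probability at least $1/2$, all these sums are within $\varepsilon$ of their means. Call such $\theta$ good.

Suppose that $\theta$ is good and $\theta+w$ gives the same integer parts. Then $g=\langle w,\nu\rangle$ satisfies $\pm g\ge-\delta$ on $Y^\pm$. Hence $g^2\le n^C\|w\|_\infty(\pm g+2\delta)$ on $Y^\pm$. Sum over both sets and divide by $\delta|Y|$. The terms $\pm\mathbb Eg$ cancel, and we obtain
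$$\mathbb Eg^2\le n^C\|w\|_\infty(\varepsilon\|w\|_\infty+\delta),$$
with $C$ independent of $C'$. For large $C'$, \eqref{eq:gram} gives $\|w\|_\infty\le n^C\delta$. So the good points with given integer parts fill a volume of at most $(2n^C\delta)^{N'}$. The good points have total volume at least $1/2$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:count}
For fixed $m\ge3$ and $n\to\infty$, the number of connected components of $\Ro(m,n)$ is
$$m^{(1+o(1))\,n^{m+1}/(m-1)!}.$$
\end{theorem}

\begin{proof}
\emph{Upper bound.} The maps $F$ form a space of dimension $N=n\binom{n+d-1}{d}=(1+o(1))n^m/d!$. If $F$ has a nonzero solution with support $\alpha$, then the resultant of the forms $F_i|_{\R^\alpha}$, $i\in\alpha$, vanishes. This resultant is a nonzero polynomial in $F$ of degree $|\alpha|d^{|\alpha|-1}$ \cite[Chapter~13]{GKZ}. The product over all nonempty $\alpha$ has degree $nm^{n-1}$. The complement of its zero set is dense and is contained in the open set of R$_0$ maps. By Remark~\ref{rem:sa}(c), there are at most $6(2nm^{n-1})^N$ components.

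\emph{Lower bound.} Take $J=O(\log n)$ with $2^J>n^{m+1}$. Select free indices $*,i_0,\dots,i_J$, and let $K$ consist of the other free indices. For $\theta$ as in Lemma~\ref{lem:floor}, define a normalized tuple $v^\theta$ by
$$v^\theta_i=\sum_\alpha\theta_{i\alpha}\prod_{j\in\alpha}y_j\quad(i\in K),\qquad\lambda(1)\,v^\theta_*=(\theta_0+2^J)y_*+\sum_{i\in K}\theta_iy_i-\sum_{j=0}^J2^jy_{i_j},$$
with all other components zero.

Let $y\in Y$, and let $t\in[-2^J,2^J)$ be an integer. Extend $y$ by $y_*=1$, by the binary digits of $t+2^J$ at $i_0,\dots,i_J$, and by zeros. At this point $L_0\le1+dn/q\le n^{0.7}$. By Remark~\ref{rem:complete}, it has a completion $p$ such that $(p,0)$ is feasible and $L_0(p)=0$. By \eqref{eq:lin}, as $\varepsilon\to0$,
$$\varphi_{p,0}(\varepsilon v^\theta)=\frac\varepsilon q\big(t-\langle\theta,\nu(y)\rangle\big)+O(\varepsilon^2).$$
Since $|\langle\theta,\nu(y)\rangle|\le CN'<2^J-1$, for small $\varepsilon>0$ the signs of these numbers determine all the integer parts $\lfloor\langle\theta,\nu(y)\rangle\rfloor$.

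The R$_0$ maps are dense, and the normalization $F\mapsto w$ in the proof of Proposition~\ref{prop:trap} is continuous. So we can replace $\varepsilon v^\theta$ by a nearby normalized $v$ with the same signs for which $F^*+v$ is R$_0$. By Proposition~\ref{prop:trap}, different integer parts give different components. Lemma~\ref{lem:floor} now yields at least
$$\big(n^{-C}m^{|K|}\big)^{N'}=m^{(1-o(1))\,n^{m+1}/d!}$$
components.
\end{proof}

\begin{corollary}
For fixed $m\ge3$ and $n\to\infty$, there are $m^{(1+o(1))n^{m+1}/(m-1)!}$ components of $\Ro(m,n)$ with a common degree, and their lifts all lie in one component of $\Ro(2m+6,n)$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:red}, $\Deg$ takes at most $2m^{n-1}+1$ values. Apply Theorems~\ref{thm:count} and~\ref{thm:hopf}.
\end{proof}

\section{Conclusions}

For every fixed order $m\ge3$, we have determined the logarithm of the number of components of $\Ro(m,n)$ asymptotically in $n$. These components are far too numerous to be distinguished by the degree. After a lift to order $5m+5$, however, the degree is a complete invariant for all $m,n\ge2$. We have not determined the least order for which this holds, nor the growth of the number of components when $n$ is fixed and $m\to\infty$.

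\end{document}
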